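# Anti-windup-like Compensator Synthesis for Quantized Control Systems: The Optimal Approximation Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsamadi, Ferrante and Tarbouriech reduce the design of a static anti-windup-like compensator, for a discrete-time loop with $n_u$ quantized inputs, to a bilinear matrix inequality that they solve by a local iteration. This paper determines how close an efficient method can get to the best certified ultimate bound, for a target set of prescribed shape. The benchmark is the best certificate with conditioning at most $\kappa$, and running times may be polynomial in $\log\kappa$. An algorithm based on semidefinite programming comes within a factor $(1+\varepsilon)n_u$ of this benchmark. Under the Exponential Time Hypothesis, no polynomial-time method whose guarantee rests only on the two sector conditions of the quantizer comes within $n_u^{1-\varepsilon}$. Unless P = NP, no constant factor is attainable even when the gain is judged on the exact quantized dynamics. In an example, the local iteration retains a limit cycle while the global optimum gives exponential stability. The lower bounds and the example use targets that also weigh the controller state.

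**Keywords:** Quantized control, anti-windup, bilinear matrix inequalities, computational complexity.

## 1. Introduction

### 1.1 Background and motivation

A quantized actuator can turn a stable linear loop into one with limit cycles or chaotic motion (Delchamps, 1990). Alsamadi, Ferrante and Tarbouriech (2022), henceforth AFT, counter this by feeding the quantization error into the controller through a static gain. They certify an ultimate bound using two sector conditions of Ferrante et al. (2015), one on the amplitude of the error and one on its sign. The resulting bilinear matrix inequality (BMI) is handled by the convex-concave iteration of Dinh et al. (2012). Ferrante and Tarbouriech (2022) take the same route for sampled-data state feedback. Both algorithms preserve feasibility, but neither comes with a bound on its distance from the optimum.

Each sector condition on its own leads to an essentially convex design. With the sign condition, a change of variables from anti-windup theory gives linear matrix inequalities (LMIs); see Mulder et al. (2001) and Gomes da Silva and Tarbouriech (2005). With an amplitude bound, only a scalar parameter has to be searched; see Ohno et al. (2017) and, for a recent globally certified design, Dinh et al. (2026).

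For the two conditions together, the available facts are generic. BMI feasibility is NP-hard in general (Toker and Özbay, 1995), and a global search over scalings costs exponentially in their number (Yamada and Hara, 1998). We know of no earlier approximation guarantee or hardness result for the BMI of AFT.

### 1.2 Contributions

We fix the shape of the target set and minimize its size, as in the first example of AFT. The benchmark $\gamma_\kappa$ is the best ultimate bound given by a certificate of conditioning at most $\kappa$. It decreases to the global optimum of the BMI as $\kappa\to\infty$. Polynomial time refers to the length of the data and to $\log\kappa$.

- The bound $(1+\varepsilon)n_u\gamma_\kappa$ can be certified in polynomial time, for any plant and controller orders. For fixed $n_u$, so can $(1+\varepsilon)\gamma_\kappa$ (Theorem 3).
- Under the Exponential Time Hypothesis, the exponent of $n_u$ cannot be lowered. This holds for every method that uses only the two sector conditions, whatever Lyapunov function it employs (Theorem 1).
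- Unless P = NP, no polynomial-time method always finds a gain whose exact ultimate bound is within a constant factor of $\gamma_\kappa$ (Theorem 2).
- The iteration of AFT has no finite approximation factor, even for one input and three states (Example 1).

The three negative results use targets that involve the controller state, as the formulation of AFT permits.

Section 2 sets up the problem. Section 3 proves the lower bounds, and Section 4 gives the matching algorithm. Section 5 contains the example, and Section 6 lists what remains open. Tools from complexity theory are collected in Appendix A.

### 1.3 Notation

The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $\|\cdot\|$ is the induced matrix norm. The spectral radius of $A$ is $\rho(A)$. The vector of ones is $\mathbf 1$, and $\star$ marks a block determined by symmetry. The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) is used only through the following consequence: satisfiability of 3-CNF formulas in $N$ variables cannot be decided in deterministic time $2^{o(N)}$.

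## 2. Problem Statement

The plant and the compensated controller are

$$
\begin{aligned}
x_p^+&=A_px_p+B_pq_\Theta(u), & y_p&=C_px_p,\\
x_c^+&=A_cx_c+B_cy_p+E\psi, & u&=C_cx_c+D_cy_p,
\end{aligned}
$$

where $\psi=q_\Theta(u)-u$ and $\Theta=(\theta_1,\dots,\theta_{n_u})$ has positive entries. Channel $i$ is quantized by $q_{\theta_i}(s)=\theta_i\operatorname{sign}(s)\lfloor |s|/\theta_i\rfloor$. Only the gain $E$ is to be designed. With $x=(x_p,x_c)$, the loop is

$$
x^+=Ax+(B+RE)\psi,\qquad u=Hx, \tag{1}
$$

where

$$
A=\begin{bmatrix}A_p+B_pD_cC_p&B_pC_c\\B_cC_p&A_c\end{bmatrix},\quad
B=\begin{bmatrix}B_p\\0\end{bmatrix},\quad
R=\begin{bmatrix}0\\I\end{bmatrix},\quad
H=\begin{bmatrix}D_cC_p&C_c\end{bmatrix}.
$$

We assume $\rho(A)<1$. The quantization error satisfies the sector conditions

$$
|\psi_i|\le\theta_i,\qquad \psi_i(\psi_i+u_i)\le0,\qquad i=1,\dots,n_u. \tag{2}
$$

The target is $\{x:|Cx|\le\gamma\}$, where $C$ is given and $\gamma$ is to be made small.

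**Definition 1.** A *certificate* consists of a gain $E$, a matrix $P\succ0$ with $C^\top C\preceq P$, diagonal matrices $S_1,S_2\succeq0$, and $\tau\in(0,1)$, such that

$$
\begin{bmatrix}(\tau-1)P&-H^\top S_2&A^\top P\\ \star&-S_1-2S_2&(B+RE)^\top P\\ \star&\star&-P\end{bmatrix}\prec0. \tag{3}
$$

Its *value* is $(\Theta^\top S_1\Theta/\tau)^{1/2}$. The infimum of all values is $\gamma^\star$. ⋄

Dividing $(P,S_1,S_2)$ by $\gamma^2>0$ turns the certificates of value at most $\gamma$ into exactly the solutions of AFT's Proposition 1 with target matrix $U=C^\top C/\gamma^2$. That proposition then gives a compact, uniformly globally finite-time attractive (UGFTA) subset of the target; see Appendix A.1.

By a Schur complement, (3) means that $V(x)=x^\top Px$ satisfies

$$
V(x^+)-(1-\tau)V(x)<\psi^\top S_1\psi+2\psi^\top S_2(\psi+Hx)\quad\text{for all }(x,\psi)\ne0, \tag{4}
$$

where $x^+$ is given by (1).

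To measure conditioning, we use the anti-windup variables $W=P^{-1}$, $T=S_2^{-1}$, $Z=ET$, together with $\Sigma=TS_1T$. Write $T=\operatorname{diag}(t_i)$ and $\Sigma=\operatorname{diag}(\sigma_i)$. Congruence by $\operatorname{diag}(W,T,W)$ turns (3) into

$$
\begin{bmatrix}(\tau-1)W&-WH^\top&WA^\top\\ \star&-\Sigma-2T&(BT+RZ)^\top\\ \star&\star&-W\end{bmatrix}\prec0. \tag{5}
$$

Let $\xi$ be the vector of free entries of $(W,Z,T,\Sigma)$. Let $\mathcal C_\tau$ be the set of $\xi$ that satisfy (5), $CWC^\top\prec I$, $T\succ0$ and $\Sigma\succ0$. This set is open and convex, and it grows as $\tau$ decreases. Each of its points yields a certificate with gain $E=ZT^{-1}$ and squared value $f(\xi)/\tau$, where

$$
f(\xi)=\sum_{i=1}^{n_u}\frac{\theta_i^2\sigma_i}{t_i^2}.
$$

**Definition 2.** For an integer $\kappa\ge2$, the pair $(\tau,\xi)$ has *conditioning at most $\kappa$* if $1/\kappa\le\tau<1$, $|\xi|\le\kappa$ and $\xi+\kappa^{-1}\mathbb B\subset\mathcal C_\tau$. The infimum of the values of such pairs is $\gamma_\kappa$. ⋄

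Since (3) is strict, any certificate can be brought to the above form with an arbitrarily small change of value. It suffices to add $\delta I$ to $S_1$ and $S_2$ and then multiply $(P,S_1,S_2)$ by $1+\delta$, for small $\delta>0$. Hence $\gamma_\kappa\downarrow\gamma^\star$ as $\kappa\to\infty$.

**Problem 1.** An *instance* consists of rational plant, controller, $\Theta$ and $C$, and an integer $\kappa$ with $\gamma_\kappa<\infty$, all written in binary. For which factors $\alpha$ can a certificate of value at most $\alpha\gamma_\kappa$ be computed in polynomial time? ⋄

**Remark 1.** Bounds on size and margin are the usual requirement for solving even an LMI in polynomial time. As $\kappa$ is written in binary, the benchmark includes exponentially ill-conditioned certificates. ⋄

## 3. Main results

The lower bounds concern a task easier than Problem 1: the algorithm has to return a good gain, but no certificate.

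Let $\gamma_{\rm q}(E)$ be the supremum of $|Cx(0)|$ over all bounded solutions of the quantized loop defined for all times $j\in\mathbb Z$. Define $\gamma_{\rm s}(E)$ in the same way for the *sector model*, in which $\psi$ in (1) is any sequence satisfying (2). In both models, a bounded solution defined for $j\le j_0$ extends to a bounded solution on $\mathbb Z$, because $\rho(A)<1$ and $\psi$ is bounded.

**Lemma 1.** If a certificate with gain $E$ has value $\gamma$, then $\gamma_{\rm q}(E)\le\gamma_{\rm s}(E)\le\gamma$. Moreover, if $\{|Cx|\le\gamma'\}$ contains a compact UGFTA set of the quantized loop, then $\gamma_{\rm q}(E)\le\gamma'$. The same holds for the sector model and $\gamma_{\rm s}(E)$.

*Proof.* The first inequality holds because the quantizer satisfies (2). By (2) and (4),

$$V(x^+)-\gamma^2\le(1-\tau)(V(x)-\gamma^2).$$

Iterating from the remote past of a bounded solution gives $|Cx(0)|^2\le V(x(0))\le\gamma^2$. Finally, a bounded solution on $\mathbb Z$ enters a UGFTA set within a time independent of the starting instant, so it lies in that set at all times. ∎

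Thus no analysis based only on (2) can guarantee a UGFTA set with a bound below $\gamma_{\rm s}(E)$.

### 3.1 A family of hard instances

Both lower bounds rest on one mechanism. An input that keeps moving contributes an error of the order of its quantization step, whereas an input left at rest contributes nothing. A good compensator therefore has to act through few inputs.

The parameters of the family are:

- a matrix $M\in\{0,\pm1\}^{r\times D}$ and a vector $g\in\{0,1\}^r$;
- disjoint, possibly empty, sets $\mathcal I_1,\dots,\mathcal I_m\subset\{1,\dots,D\}$;
- a matrix $F$ with $m$ columns, equal to $\mathbf 1^\top$ or to $I$;
- positive integers $a,G,L$, and a rational $\eta$ with $0\le\eta\le1/(4LrD^3)$.

There are $n_u=2m+1$ inputs, $u=(u_0,v,v')$. The channels of $u_0$ and $v$ have step 1, and those of $v'$ have step 2. The plant has state $(z,w)$, with $z$ scalar, and output $z$. The controller state lies in $\mathbb R^D$. With $\Lambda=\eta\operatorname{diag}(1,2,\dots,D)$, set

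$$
\begin{aligned}
&z^+=az+q_1(u_0),\qquad w^+=F\big(q_1(v)-q_2(v')\big),\\
&x_c^+=\Lambda x_c+E\psi,\qquad u_0=-az,\qquad v_i=v_i'=G\sum_{s\in\mathcal I_i}x_{c,s},\\
&|Cx|^2=z^2+|w|^2+|x_c|^2/D^2+L^2|Mx_c-gz|^2 .
\end{aligned}
\tag{6}
$$

Writing $\psi=(\psi_0,e,e')$, the loop (1) becomes

$$
z^+=\psi_0,\qquad w^+=F(e-e'),\qquad x_c^+=\Lambda x_c+E\psi. \tag{7}
$$

Since $\|M\|^2\le rD$, the bound on $\eta$ gives

$$
(L^2\|M\|^2+2)\,\|\Lambda\|^2\le\frac1{4D^2}. \tag{8}
$$

In particular, $\rho(A)<1$.

**Lemma 2.** Suppose that $y\in\{0,1\}^D$ satisfies $My=g$ and is nonzero on at most $k$ of the sets $\mathcal I_i$, where $k\ge1$. Let $\kappa=2^{\ell^c}$, where $\ell$ is the bit length of the parameters and $c$ is a sufficiently large absolute integer constant. Then $\gamma_\kappa\le8k$ if $F=\mathbf 1^\top$, and $\gamma_\kappa\le8\sqrt k$ if $F=I$.

*Proof.* We may assume $k\le m$. Let $J$ index the sets on which $y$ is nonzero, and let $\hat x$ be the part of $x_c$ indexed by $\bigcup_{i\notin J}\mathcal I_i$. Put $\phi=k$ if $F=\mathbf 1^\top$, and $\phi=1$ otherwise. Choose

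$$
E\psi=y\psi_0,\qquad \tau=\tfrac12,\qquad V(x)=|Cx|^2+80mDG^2|\hat x|^2 .
$$

Then $Mx_c^+-gz^+=M\Lambda x_c$ and $|\hat x^+|\le\|\Lambda\||\hat x|$. Also $|x_c^+|^2/D^2\le2|\Lambda x_c|^2+2\psi_0^2$. Put $h_i=e_i^2+e_i'^2$. By (8) and the Cauchy–Schwarz inequality,

$$
V(x^+)\le\tfrac14V(x)+3\psi_0^2+4\phi\sum_{i\in J}h_i+4m\sum_{i\notin J}h_i .
$$

Give $S_1$ the entry 4 on channel $u_0$, and $5\phi$ on channels $v_i,v_i'$ with $i\in J$. Give $S_2$ the entry $5m$ on channels $v_i,v_i'$ with $i\notin J$. All other entries are zero.

We have $2e_i(e_i+v_i)\ge e_i^2-v_i^2$, and likewise for $e_i'$. We also have $\sum_{i\notin J}v_i^2\le DG^2|\hat x|^2$. Hence the right side of (4) is at least

$$
4\psi_0^2+5\phi\sum_{i\in J}h_i+5m\sum_{i\notin J}h_i-\tfrac18V(x).
$$

So (4) holds with margin at least $V(x)/8+|\psi|^2\ge(|x|^2+|\psi|^2)/(8D^2)$. The squared value is $2(4+25\phi|J|)\le58\phi k$.

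The margin allows the perturbation described after Definition 2 with $\delta=2^{-\operatorname{poly}(\ell)}$. This gives a rational point of $\mathcal C_{1/2}$, of polynomial bit length, with squared value at most $64\phi k$. The eigenvalues of a definite rational matrix of polynomial bit length have modulus at least $2^{-\operatorname{poly}(\ell)}$. Applying this to the matrices that define $\mathcal C_{1/2}$ shows that the conditioning is at most $2^{\operatorname{poly}(\ell)}$. ∎

### 3.2 Lower bound for the sector model

**Theorem 1.** Assume ETH and fix $\varepsilon\in(0,1)$. No polynomial-time algorithm returns, for every instance, a rational gain $E$ with

$$\gamma_{\rm s}(E)\le n_u^{1-\varepsilon}\gamma_\kappa .$$

This holds already for plants of order two, with controllers of unrestricted order and targets that weigh the whole state. In particular, Problem 1 is not solvable with $\alpha=n_u^{1-\varepsilon}$.

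*Proof.* Apply Lemma 4 in Appendix A.2 to a 3-CNF formula in $N$ variables. It gives a monotone formula $\Phi$ in $m$ variables and integers $k,K$ with

$$8k(2m+1)^{1-\varepsilon}<K/4. \tag{9}$$

If the 3-CNF is satisfiable, some set of at most $k$ variables satisfies $\Phi$. Otherwise, no set of fewer than $K$ variables does.

*Step 1: the instance.* We use the standard translation of formulas into span programs (Karchmer and Wigderson, 1993). Number the nodes of the tree $\Phi$ as $1,\dots,D$, and let $\mathcal I_i$ be the set of leaves labelled by variable $i$. The system $My=g$ consists of the equations

- $y_{\rm root}=1$;
- $y_{s'}=y_s$ for every child $s'$ of an AND node $s$;
- $\sum_{s'}y_{s'}=y_s$ for every OR node $s$, the sum running over its children.

Take

$$
F=\mathbf 1^\top,\quad a=1,\quad L=KD,\quad \eta=\frac1{4LrD^3},\quad G=2D^{3D^2+1}\eta^{-2D},
$$

with $\kappa$ as in Lemma 2. The plant has order two, and the instance is built in time $2^{O(\sqrt N\log N)}$.

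Suppose that a set of at most $k$ variables satisfies $\Phi$. Select the root, all children of each selected AND node, and one true child of each selected OR node. The indicator of the selected nodes solves $My=g$ and is nonzero on at most $k$ sets $\mathcal I_i$. By Lemma 2, $\gamma_\kappa\le8k$.

*Step 2: a good gain encodes a satisfying set.* Given any gain $E$, let $E_0$ be its column multiplying $\psi_0$. Define

$$
\bar y=(I-\Lambda)^{-1}E_0,\qquad
J(E)=\Big\{i:\ |\bar y_s|>\tfrac1{2D}\text{ for some }s\in\mathcal I_i\Big\}.
$$

Assume $\gamma_{\rm s}(E)<K/4$. The point $(z,w,x_c)=(1,0,\bar y)$ is an equilibrium of (7) under $\psi_0=1$ and $e=e'=0$. These errors satisfy (2), because $u_0=-1$. Therefore $L|M\bar y-g|<K/4$, so $\bar y$ satisfies every equation up to an error of $1/(4D)$.

Make exactly the variables in $J(E)$ true. We claim that a false node $s$ whose subtree has $N_s$ nodes satisfies $|\bar y_s|\le N_s/(2D)$. For a leaf, this is the definition of $J(E)$. For an AND node, apply induction to one false child. For an OR node, sum the bounds for all its children. Since $\bar y_{\rm root}\ge1-1/(4D)>1/2$, the root is true. Thus $J(E)$ satisfies $\Phi$.

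*Step 3: this set is small.* Stay at the equilibrium until time 0, and then use $\psi=0$, which always satisfies (2). For $j\ge0$,

$$v_i(j)=G\eta^j\sum_{s\in\mathcal I_i}s^j\bar y_s .$$

Fix $i\in J(E)$, and suppose that $|v_i(j)|<1$ for $D$ distinct instants $j\in\{0,\dots,2D-1\}$. Consider the square matrix $(s^j)$ indexed by these instants and by $s=1,\dots,D$. It is nonsingular, because a nonzero polynomial with at most $D$ terms has fewer than $D$ positive roots, by Descartes' rule of signs. Its entries are integers not exceeding $D^{2D}$. Cramer's rule then gives, for all $s\in\mathcal I_i$,

$$|\bar y_s|\le D!\,D^{2D^2}\eta^{-2D}/G\le\frac1{2D},$$

which contradicts $i\in J(E)$.

Hence each $i\in J(E)$ has $|v_i(j)|\ge1$ at more than half of the $2D$ instants. At some instant $j$ this holds for at least $|J(E)|/2$ indices, and for at least half of these the signs of $v_i(j)$ agree.

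At that instant, set $e_i=-\operatorname{sign}v_i(j)$ for the latter indices and keep all other errors at zero. This choice satisfies (2) and gives $|w(j+1)|\ge|J(E)|/4$. Therefore $|J(E)|\le4\gamma_{\rm s}(E)<K$.

*Step 4: conclusion.* Run the supposed algorithm, stopping it at its time bound. Accept if it returns a gain $E$ such that $J(E)$ satisfies $\Phi$ and has fewer than $K$ elements. A satisfiable 3-CNF is accepted by (9) and Steps 1–3. An unsatisfiable one is never accepted. The total time is $2^{O(\sqrt N\log N)}$, contradicting ETH. The statement about Problem 1 follows from Lemma 1. ∎

### 3.3 Lower bound for the exact quantizer

The preceding proof chooses the errors freely within (2). The next one uses only solutions of the quantized loop, namely those that leave the dead zone along an unstable eigenvector.

**Theorem 2.** Assume P ≠ NP and fix $\alpha\ge1$. No polynomial-time algorithm returns, for every instance, a rational gain $E$ with $\gamma_{\rm q}(E)\le\alpha\gamma_\kappa$. Here the number of inputs is unrestricted and the target may weigh the whole state.

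*Proof.* We may take $\alpha$ to be an integer. Apply Lemma 3 in Appendix A.2 with $c=193\alpha^2$. Let $M$ be the element-by-set incidence matrix of the resulting $m$ sets. In (6), take

$$
\begin{gathered}
D=m,\quad \mathcal I_i=\{i\},\quad g=\mathbf 1,\quad F=I,\quad \eta=0,\\
L=2\bar\gamma,\quad G=4m,\quad a=4m^2\bar\gamma+1,\qquad\text{where }\bar\gamma=8\alpha m,
\end{gathered}
$$

with $\kappa$ as in Lemma 2. Suppose there is an exact cover by $k$ sets. Lemma 2 then shows that the supposed algorithm returns $E$ with

$$\gamma_{\rm q}(E)\le8\alpha\sqrt k\le\bar\gamma .$$

While $|u_i|<\theta_i$ in every channel, the loop is $x^+=A_0x$ with $A_0=A-(B+RE)H$. Its first equation is $z^+=az$, so $a$ is an eigenvalue of $A_0$. Compute a rational eigenvector $\zeta=(z,w,y)$ for it. Since $\rho(A)<1<a$, we have $H\zeta\ne0$. Scale $\zeta$ so that

$$\max_i|(H\zeta)_i|/\theta_i=a,\qquad z\ge0 .$$

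For each $s\in[0,1)$, the sequence $x(j)=sa^j\zeta$, $j\le0$, solves the quantized loop, because every input is in its dead zone for $j<0$. Letting $s\to1$ gives $|C\zeta|\le\bar\gamma$.

It follows that $G|y_i|\le4m^2\bar\gamma<a$. The maximum above is therefore attained in channel $u_0$, and $z=1$. Consequently $|My-\mathbf 1|\le\bar\gamma/L=1/2$. Every element thus belongs to a set with $y_i\ge1/(2m)$, so

$$J=\{i:Gy_i\ge2\}$$

is a cover.

One step later, $w_i(1)=q_1(sGy_i)-q_2(sGy_i)$. For $i\in J$, this equals 1 whenever $\lfloor sGy_i\rfloor$ is odd, which happens on a subset of $[0,1)$ of measure at least $1/3$. Averaging $|w(1)|^2$ over $s$ gives

$$|J|\le3\gamma_{\rm q}(E)^2\le192\alpha^2k .$$

The set $J$ is computed from $E$ in polynomial time. Running the algorithm up to its time bound, and testing whether $J$ is a cover of this size, therefore decides the NP-hard problem of Lemma 3. ∎

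## 4. Compensator design and optimization aspects

### 4.1 Optimization

For fixed $\tau$, the set $\mathcal C_\tau$ is convex and the difficulty lies entirely in the denominators of $f$. Suppose that upper bounds $\bar t_i$ on the entries $t_i$ of a good certificate are known. Replacing $t_i$ by $\bar t_i$ makes $f$ linear and does not increase it at that certificate.

For each channel separately, we ask whether $t_i$ can come close to $\bar t_i$ while this linear function stays small. A negative answer lets us lower $\bar t_i$, as in bound tightening for global optimization. If all $n_u$ answers are positive, the average of the $n_u$ points found has every $t_i$ at least about $\bar t_i/n_u$. This replaces a search over $n_u$ multipliers by one decreasing sequence of bounds.

### 4.2 SDP-based compensator design

Let $1/\varepsilon$ be a positive integer, and put $\lambda=1+\varepsilon/9$ and $\varrho=(\lambda-1)/(3\kappa)$. For $\beta>0$, define

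$$
\mathcal F_i=\Big\{\xi\in\mathcal C_\tau:\ \sum_{l=1}^{n_u}\frac{\theta_l^2\sigma_l}{\bar t_l^{\,2}}<\beta,\quad t_i>\frac{\bar t_i}{\lambda^2}\Big\}.
$$

This set is described by strict LMIs. A *test* of it either returns one of its points or fails. Failure is allowed only if $\mathcal F_i\cap2\kappa\mathbb B$ contains no ball of radius $\varrho$. Such a test takes polynomial time; see Appendix A.3.

**Algorithm 1** (compensator synthesis with a global guarantee).

For every $\tau=\lambda^{-j}$ with $j\ge1$ and $\tau\ge1/(\lambda\kappa)$, and every $\beta=\lambda^{j'}|\Theta|^2$ with $j'\in\mathbb Z$ and $\kappa^{-3}\le\lambda^{j'}\le\lambda^4\kappa^3$, do the following.

1. Set $\bar t_i=\lambda\kappa$ for all $i$.
2. Test $\mathcal F_1,\dots,\mathcal F_{n_u}$. If every test returns a point, record $\tau$ and the average of these points, and go to the next pair $(\tau,\beta)$.
3. Otherwise, divide $\bar t_i$ by $\lambda$ for one failing index $i$. If $\bar t_i<1/\kappa$, go to the next pair. If not, return to step 2.

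Return the recorded certificate of least value, with gain $E=ZT^{-1}$.

**Theorem 3.** For every instance, Algorithm 1 returns a certificate of value at most $(1+\varepsilon)n_u\gamma_\kappa$. It performs $O(n_u^2\varepsilon^{-3}\log^3\kappa)$ tests, and its running time is polynomial in the length of the instance and in $1/\varepsilon$. For fixed $n_u$, a certificate of value at most $(1+\varepsilon)\gamma_\kappa$ can also be found in such time.

*Proof.* There are $O(\varepsilon^{-2}\log^2\kappa)$ pairs $(\tau,\beta)$. For each pair, step 3 is executed $O(n_u\varepsilon^{-1}\log\kappa)$ times, and each pass uses $n_u$ tests. This gives the count. Every recorded point is a certificate, since $\mathcal C_\tau$ is convex.

Fix any $(\tau^\circ,\xi^\circ)$ of conditioning at most $\kappa$. Its entries $t_i^\circ$ and $\sigma_i^\circ$ lie in $(1/\kappa,\kappa]$, so $\kappa^{-3}\le f(\xi^\circ)/|\Theta|^2\le\kappa^3$. The algorithm therefore examines a pair with

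$$
\tau^\circ/\lambda<\tau\le\tau^\circ,\qquad \lambda^3f(\xi^\circ)<\beta\le\lambda^4f(\xi^\circ).
$$

Let $\mathcal B=\xi^\circ+\varrho\mathbb B$. Then $\mathcal B\subset\mathcal C_\tau\cap2\kappa\mathbb B$. On $\mathcal B$, each $t_i$ and $\sigma_i$ differs from its central value by a relative amount of at most $(\lambda-1)/3$. Since $\lambda\le2$, its values at any two points of $\mathcal B$ have ratio at most $\lambda$. In particular, $f\le\lambda^3f(\xi^\circ)<\beta$ on $\mathcal B$.

We claim that, throughout the run for this pair,

$$
t_l\le\bar t_l\quad\text{for all }l\text{ and all }\xi\in\mathcal B. \tag{10}
$$

This is true after step 1. While it holds, every $\xi\in\mathcal B$ satisfies

$$\sum_l\theta_l^2\sigma_l/\bar t_l^{\,2}\le f(\xi)<\beta .$$

If test $i$ fails, then $\mathcal B\not\subset\mathcal F_i$, so some point of $\mathcal B$ has $t_i\le\bar t_i/\lambda^2$. All points of $\mathcal B$ then have $t_i\le\bar t_i/\lambda$. Hence step 3 preserves (10).

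By (10), $\bar t_i\ge t_i^\circ>1/\kappa$ at all times. The run must therefore end by recording an average $\hat\xi$. This average satisfies the linear constraint common to all the $\mathcal F_i$. It also has $\hat t_i>\bar t_i/(\lambda^2n_u)$ for every $i$, because one of the averaged points has $t_i>\bar t_i/\lambda^2$ and the others have $t_i>0$. Thus

$$
\frac{f(\hat\xi)}{\tau}<\frac{\lambda^4n_u^2\beta}{\tau}
\le\lambda^9n_u^2\,\frac{f(\xi^\circ)}{\tau^\circ}.
$$

Since $\lambda^9\le e^\varepsilon\le(1+\varepsilon)^2$, taking the infimum over $(\tau^\circ,\xi^\circ)$ proves the first assertion.

For fixed $n_u$, enumerate instead all vectors $\bar t$ whose entries have the form $\kappa\lambda^{1-j}\ge1/\kappa$ with $j\ge0$. For each one, test $\bigcap_i\mathcal F_i$. When every $\bar t_i$ is the least grid value not below $\max_{\mathcal B}t_i$, this intersection contains $\mathcal B$. The test then succeeds, and the last estimate holds without the factor $n_u^2$. ∎

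**Remark 2.** The proof uses only the form of $f$ and the fact that the sets $\mathcal C_\tau$ are nested and given by LMIs. It therefore also applies to the sampled-data design problem (22) of Ferrante and Tarbouriech (2022), with the matrix exponential treated as given data. Their inequality (20) becomes linear in $W$, $T$, $\Sigma$ and the product of the feedback gain with $W$, and their objective corresponds to $C=I$. ⋄

## 5. Numerical Example

**Example 1.** Consider the single-input loop

$$
\begin{gathered}
x_1^+=0.9x_1+q_1(u),\qquad x_2^+=x_1,\qquad x_c^+=E\psi,\\
u=-2.7x_1-0.81x_2+x_c,\qquad C=\operatorname{diag}(1,1,\nu),\quad \nu\ge1 .
\end{gathered}
$$

The eigenvalues of $A$ are $-0.9$, $-0.9$ and $0$. We show that $\gamma^\star=0$, while for large $\nu$ every gain produced by the iteration of AFT leaves a limit cycle on which $|x_1|$ exceeds $0.7$.

*The global optimum.* Take $E=0.9$, and put $d=x_c-0.9x_1-0.81x_2$ and $p=u+\psi$. Then $u=-1.8x_1+d$ and $d^+=-0.9d$. For $V=x_1^2+0.01x_2^2+100d^2$, expansion gives

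$$
V(x^+)-V(x)-1.1\,\psi p=-0.18\,(x_1+p/2)^2-0.055\,(p-10d)^2-13.5\,d^2-0.01\,x_2^2 .
$$

The right side is negative definite in $(x,\psi)$. So (4) holds with $S_1=0$, $S_2=0.55$ and small $\tau$. Scaling $(P,S_2)$ until $C^\top C\preceq P$ gives a certificate of value zero. Since $V(x^+)\le(1-\tau)V(x)$ along solutions, the origin is globally exponentially stable.

*A limit cycle for $|E|\le0.1$.* Under the 3-periodic quantized input $(1,-1,0)$, the plant has the periodic response $x_1=(-90,190,-100)/271$. The corresponding periodic error solves

$$
\psi(j)=\psi^0(j)-E\psi(j-1),\qquad \psi^0=(-53,\ 169.1,\ -116.1)/271 .
$$

Hence $\max_j|\psi(j)-\psi^0(j)|\le\max_j|\psi^0(j)|/9<0.07$. It follows that $u(0)\in(1,2)$, $u(1)\in(-2,-1)$ and $|u(2)|<1$, so the quantizer does produce the assumed input. Moreover $\psi(1)>0.55$, which gives

$$\gamma_{\rm q}(E)\ge\max\{0.7,\ 0.55\,\nu|E|\}.$$

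By Lemma 1, every certificate with $|E|=0.1$ has value above $\nu/20$.

*The iteration is trapped.* AFT start from the best certificate with $E=0$, found by a line search on $\tau$. Its value is bounded by a constant $\gamma_0$ independent of $\nu$. Indeed, a certificate for $\nu=1$ exists by their Proposition 2 and scaling, and adding $\nu^2x_c^2$ to $V$ preserves (4) because $x_c^+=0$.

Each later step improves the linear objective over a convex subset of the feasible set that contains the current iterate. So every point of the segment between two consecutive iterates gives a certificate of value at most $\gamma_0$. If $\nu>20\gamma_0$, no such segment meets $|E|=0.1$. All iterates then have $|E|<0.1$ and retain the limit cycle.

By Theorem 3, Algorithm 1 returns a value of at most $(1+\varepsilon)\gamma_\kappa$ on this example, which tends to zero as $\kappa$ grows. ⋄

## 6. Conclusion

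For targets of prescribed shape, the compensator BMI can be solved in polynomial time within a factor $(1+\varepsilon)n_u$ of its best solution of given conditioning. Under ETH, the exponent of $n_u$ is optimal among all methods based on the two sector conditions.

Three questions remain open. For the exact quantizer, we exclude only constant factors. The lower bounds use targets that weigh the controller state, and we do not know the optimal exponent for targets on the plant state alone. Finally, the results do not cover objectives that also optimize the shape of the target, such as the one in the second example of AFT.

## Appendix A. Auxiliary results and definitions

### A.1 Discrete-time systems

Following AFT, a compact set $\mathcal S$ is UGFTA if every solution reaches $\mathcal S$ and stays there, after a time bounded by a locally bounded function of its initial distance to $\mathcal S$.

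### A.2 Gap problems

**Lemma 3** (Bellare et al., 1993, in the form used by Arora et al., 1997). For every constant $c>1$, given $m$ subsets of a finite set and an integer $1\le k\le m$, it is NP-hard to distinguish between two cases:

- some $k$ of the subsets partition the set;
- every cover uses at least $ck$ subsets. ⋄

A *monotone formula* is a tree of AND and OR nodes whose leaves are labelled by variables. An OR node without children is false. A set $J$ *satisfies* the formula if the root is true when exactly the variables in $J$ are true.

The next lemma is a tool for which we claim no originality. It combines the disperser encoding of Umans (1999) with the perfect hashing argument of Marx (2013); see also Guruswami et al. (2026). We include a proof for the parameters needed here.

**Lemma 4.** Fix $\varepsilon\in(0,1)$. From a 3-CNF formula in $N$ variables, with $N$ sufficiently large, one can compute in time $2^{O(\sqrt N\log N)}$ a monotone formula $\Phi$ in $m$ variables and positive integers $k,K$ satisfying (9), with these properties:

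- if the 3-CNF is satisfiable, a set of size at most $k$ satisfies $\Phi$;
- otherwise, every set satisfying $\Phi$ has size at least $K$.

*Proof.* Let $b=\lceil\sqrt N\rceil$. After padding, split the variables into $b$ blocks of size $b$. Identify the assignments of one block with $\mathcal X=\{0,\dots,2^b-1\}$. We may assume that there are $O(N^3)$ clauses.

We use Theorem 1.3 of Guruswami et al. (2009), with expansion loss $1/2$. For $2K\le2^b$, it gives explicit sets $\Gamma(x)\subset\{1,\dots,m\}$, $x\in\mathcal X$, of size at most $d$, where

$$d=O\big((b\log 2K)^{1+1/\varepsilon}\big),\qquad m\le d^2(2K)^{1+\varepsilon},$$

such that the union of any $2K$ of them has at least $dK\ge K$ elements.

Since $\log 2K\le b$, we have $d\le N^{c_0}$ for a constant $c_0$ depending only on $\varepsilon$. Put $k=bd$ and $K=N^{c_1}$, where the integer $c_1$ satisfies $c_1\varepsilon^2>3c_0+1$. For large $N$ we have $2K\le2^b$ and

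$$32k(2m+1)^{1-\varepsilon}\le192\,bd^3K^{1-\varepsilon^2}<K,$$

which is (9).

Let $\mathcal P$ be the set of the first $2K^2b$ primes. Define

$$
\Phi(J)=\bigwedge_{p\in\mathcal P}\ \ \bigvee_{h\in\{0,\dots,p-1\}^b}\ \ \bigwedge_{\text{clauses }Q}\ \ \bigvee_{(j,x)}\ \ \bigwedge_{i\in\Gamma(x)}[\,i\in J\,].
$$

The inner OR runs over blocks $j$ and values $x\in\mathcal X$ such that $x\equiv h_j\pmod p$ and assigning $x$ to block $j$ makes a literal of $Q$ true. The primes are at most $N^{O(1)}$, so $\Phi$ can be written down in time $2^{O(\sqrt N\log N)}$.

If $(x_1,\dots,x_b)$ satisfies the 3-CNF, then $J=\bigcup_j\Gamma(x_j)$ has size at most $k$. It satisfies $\Phi$ with the choice $h_j=x_j\bmod p$.

Conversely, let $J$ satisfy $\Phi$ with $|J|<K$. The set $X=\{x:\Gamma(x)\subset J\}$ has fewer than $2K$ elements. The product of their positive pairwise differences is below $2^{2K^2b}$, so some $p\in\mathcal P$ does not divide it. The elements of $X$ are then distinct modulo $p$.

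Take a vector $h$ that makes the outer OR true for this $p$. Assign to block $j$ the unique element of $X$ congruent to $h_j$, or any value if there is none. For each clause, the true inner OR provides a block whose assigned value satisfies that clause. Hence the 3-CNF is satisfiable. ∎

### A.3 Testing strict LMIs

At a rational point, symmetric Gaussian elimination either confirms a strict rational LMI or returns a rational vector on which it fails. In the second case, that vector defines a linear inequality satisfied by all feasible points and not by the given one. This is a polynomial-time separation procedure for $\mathcal F_i$, and likewise for $\bigcap_i\mathcal F_i$.

Run the central-cut ellipsoid method (Grötschel et al., 1988, Theorem 3.2.1) with this procedure, starting from $2\kappa\mathbb B$. It either finds a feasible point or encloses the feasible part of $2\kappa\mathbb B$ in an ellipsoid of smaller volume than $\varrho\mathbb B$. Its running time is polynomial in the length of the LMIs and in $\log(\kappa/\varrho)$. This is the test used in Section 4.2.
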